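# Deadbeat observers with few taps for higher-order LTI systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this letter, we ask how long a window must be to contain a deadbeat observer (DBO) of a scalar variable that reads the least possible number $\tau$ of measured samples, or nearly so. For controllable systems of order at most $n$ with $m\geq4$ inputs, the worst-case window is $\Theta(mn^2)$. For every reconstructible system with rational coefficients, we compute a window containing a DBO that reads at most $d\tau^5$ samples. Here $d$ counts uncontrollable modes of equal modulus, up to roots of unity. The bound improves to $\tau^3$ when all uncontrollable modes are roots of unity. With arbitrarily many measured variables, a polynomial loss is unavoidable: for $\gamma<23/22$, no algorithm always finds a DBO that reads $O(\tau^\gamma)$ samples.

## I. Introduction

A deadbeat observer recovers a relevant variable exactly from finitely many samples of the measured variables. Its behavioural theory is due to Bisiacco, Valcher and Willems [2], [3]. Recently, Bharti and Pal [1] showed that Hankel matrices of depth $2n$, where $n$ is the system order, suffice to find one DBO and to parametrise all the others. They do not need controllability. Members of this family can differ greatly in their number of nonzero coefficients, or *taps*, and each tap costs one sample and one multiplication per estimate. We therefore ask: **at what depth does a DBO with few taps appear?**

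The closest earlier work concerns sparse polynomials. Giesbrecht, Roche and Tilak [4] find sparse multiples of a rational polynomial, given a bound on the height of their coefficients, except when it has both non-cyclotomic and repeated cyclotomic factors. Dong [5] proved that equations $\sum_jX^{e_j}f_j=f_0$ in modules over Laurent polynomials are undecidable, and Boege, Hofer and Kahle [6] proved the same for the existence of trinomials in multivariate ideals. These negative results suggest that exact minimisation is out of reach, but they do not address approximation. An undecidable subpolynomial gap is known for a different problem, that of making a polynomial sparse by integer shifts [7]. For a single unknown exponent, Bacik and Varonka [8] decide whether an orbit meets a subspace whose dimension is logarithmic in that of the orbit.

We allow any number of unknown exponents and impose no bound on the observer coefficients. The results are the following.

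- For controllable systems, a sparsest DBO has window at most $n(m(2n+1)+n)$. For $m\geq4$ this is sharp up to a constant factor (Section III).
- For all rational systems, a DBO with at most $d\tau^5$ taps lies in a computable window. The bound is $\tau^3$ if the uncontrollable modes are roots of unity, as they are for biases, polynomial drifts and periodic disturbances (Section IV).
- Even in this last class, no exponent below $23/22$ is attainable by an algorithm, whatever its running time (Section V).

*Notation:* The shift is $\sigma$, and $\mathbb L=\mathbb R[\sigma^{\pm1}]$. The restriction of a behaviour $\mathfrak B$ to $\{0,\dots,k\}$ is $\mathfrak B_k$. The mosaic-Hankel matrix of a dataset $\mathcal W$ with $k+1$ block rows is $\mathcal H_k(\mathcal W)$.

## II. Preliminaries

Let $\mathfrak B=\ker R(\sigma)\subseteq(\mathbb R^q)^{\mathbb N}$, where $R\in\mathbb R^{g\times q}[\sigma]$ has full row rank. The order $n$ is the largest degree of a maximal minor of $R$, and $m=q-g$ is the number of inputs. The *uncontrollable modes* are the $\lambda\in\mathbb C$ with $\operatorname{rank}R(\lambda)<g$. The system is *controllable* if there are none, and *autonomous* if $m=0$.

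Write $w=(w_1,w_2)$, with $q_1$ measured variables in $w_1$. Throughout, $w_2$ is scalar and reconstructible from $w_1$, so a DBO exists. As in [1], observers have the form $\sigma^N\widehat w_2=P(\sigma)w_1$. Such an observer is a DBO exactly when $[-P\ \ \sigma^N]$ is an $\mathbb L$-linear combination of the rows of $R$ [3, Theorem 7].

In the module $\mathcal M=\mathbb L^{1\times q}/\mathbb L^{1\times g}R$, let $v_1,\dots,v_{q_1}$ be the classes of the unit rows belonging to $w_1$, and let $v_0$ be the one belonging to $w_2$. Put $W=\sigma^{-N}P$, with entries $W_i=\sum_eW_{i,e}\sigma^e$. The condition becomes

$$\sum_{i=1}^{q_1}\sum_e W_{i,e}\,\sigma^ev_i-v_0=0.\tag{1}$$

We identify the DBO with $W$.

**Definition 1.** The *taps* of $W$ are the pairs $(i,e)$ with $W_{i,e}\ne0$. Its *window* is the length of the smallest interval containing $0$ and all these exponents $e$. We write $\tau$ for the least number of taps of a DBO, and $\tau_k$ for the least number among DBOs with window at most $k$.

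A local DBO of depth $k$ [1, Lemma 7] is an identity $w_2(N)=\sum_{j=0}^kP_jw_1(j)$ on $\mathfrak B$, with $N\le k$. It gives a DBO with window at most $k$. Conversely, a DBO with window $k$ gives a local DBO of depth $k+n$, and of depth $k$ if $0$ is not an uncontrollable mode. Indeed, the elements of $\mathbb R^{1\times q}[\sigma]/\mathbb R^{1\times g}[\sigma]R$ killed by a power of $\sigma$ form a space of dimension at most $n$, which is zero in the latter case.

Up to this shift, $\tau_k$ is thus the least number of rows of $\mathcal H_k(\mathcal W_1)$ whose span contains a row of $\mathcal H_k(\mathcal W_2)$, provided that $\operatorname{Im}\mathcal H_k(\mathcal W)=\mathfrak B_k$. A local DBO of depth $2n$ exists by [1, Theorem 12]. Discarding dependent samples gives

$$\tau\le\tau_{2n}\le\dim\mathfrak B_{2n}\le\bar s:=m(2n+1)+n.\tag{2}$$

We call $\mathfrak B$ *rational* if $R$ has rational coefficients. An algorithm receives $R$, or equivalently $n$ and a rational dataset with $\operatorname{Im}\mathcal H_{2n}(\mathcal W)=\mathfrak B_{2n}$. For a prescribed set of taps, the Smith form of $R$ turns (1) into rational linear equations. Hence $\tau_k$, and a DBO attaining it, are computable for each $k$. The difficulty is the choice of $k$.

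**Example 1.** Let $(\sigma-1)^nw_1=0$ and $w_2=\sigma^Kw_1$, with $K\ge n\geq1$. The order is $n$ and $\tau=1$. A nonzero multiple of $(\sigma-1)^n$ has at least $n+1$ terms, so $\tau_k=n$ for $n-1\le k<K$. Without controllability, the required window must therefore depend on the coefficients.

Let $\mathcal T$ be the torsion submodule of $\mathcal M$. By the Smith form, $\dim\mathcal T\le n$, and the eigenvalues of $\sigma$ on $\mathcal T$ are the nonzero uncontrollable modes.

**Lemma 2.** *Divide the terms of (1) into groups so that exponents in different groups differ by more than $n$, the term $-v_0$ having exponent $0$. Then the sum of each group lies in $\mathcal T$.*

*Proof.* Let $M(\sigma)$ be a minimal polynomial basis of the right kernel of $R$. Its column degrees sum to at most $n$ [9]. The map $[V]\mapsto VM$ on $\mathcal M$ has kernel $\mathcal T$, and it sends $\sigma^ev_i$ to a row with exponents in $[e,e+n]$. The images of the groups have disjoint supports and sum to zero, so each is zero. ∎

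## III. Controllable systems

With controllability, a bound independent of the coefficients exists, although it is larger than $2n$.

**Theorem 3.**

*(a) If $\mathfrak B$ is controllable, every DBO with $\tau$ taps has window at most $n\tau\le n(m(2n+1)+n)$.*

*(b) For all $m\ge4$ and $h\ge1$, some rational controllable system with $m$ inputs and order $n=3h-1$ has $\tau_k>\tau$ for all $k<(m-3)(n+1)^2/9$.*

*Proof.* (a) Here $\mathcal T=0$. Suppose two consecutive exponents in (1) differ by more than $n$. By Lemma 2, the terms on each side of the gap sum to zero. The side containing $-v_0$ is then a DBO with fewer taps, a contradiction. Now use (2).

(b) Put $p=m-1$ and $K=(p-2)h$. We choose rational polynomials $G_1,\dots,G_p$ of degree $h-1$ with the following property, the real analogue of the maximum distance profile of convolutional codes [10].

> For every polynomial $Y$ with $Y(0)\neq0$, fewer than $h$ of the $ph$ coefficients of the truncations $YG_i\bmod\sigma^h$ vanish. The same holds with the $G_i$ reversed.

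Such a choice exists by a dimension count. Normalise $Y(0)=1$ and prescribe $h$ vanishing coefficients. Then $Y\bmod\sigma^h$ and the truncations have $(h-1)+(ph-h)<ph$ parameters, and they determine the $G_i$ polynomially. The bad choices thus lie in a proper algebraic subset.

Take $w_1=(y_0,y_1,u_1,\dots,u_p)$ and

$$y_0=(K+1-K\sigma^h)w_2+\sum_{i=1}^pG_i(\sigma)u_i,\qquad y_1=(\sigma^h-1)^2w_2.$$

This system is controllable, with $m$ inputs and order $3h-1$. Since $w_2$ and the $u_i$ are free, its DBOs are the rows $(Y,X,-YG_1,\dots,-YG_p)$ with $X,Y\in\mathbb L$ and

$$Y(K+1-K\sigma^h)+X(\sigma^h-1)^2=1.\tag{3}$$

The solution $Y=\sigma^{Kh}$, $X=\sum_{j=0}^{K-1}(j+1)\sigma^{jh}$ has at most $1+K+ph=2(p-1)h+1$ taps.

Suppose two exponents of $Y$ differ by at least $h$. Then the lowest $h$ and the highest $h$ coefficient positions of each $YG_i$ are disjoint. The choice of the $G_i$ forces at least $2(p-1)h+2$ taps.

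In a sparsest DBO, therefore, at most one exponent of $Y$ is divisible by $h$. Retain in (3) only the exponents divisible by $h$, and put $x=\sigma^h$. This gives $cx^j(K+1-Kx)\equiv1\pmod{(x-1)^2}$ for some $c$ and $j$. Hence $c=1$ and $j=K$, and the window is at least $Kh=(m-3)h^2$. ∎

## IV. A computable window for general systems

Uncontrollable modes allow distant groups of taps to cancel one another. We show that such groups must generate a small invariant subspace, so that a few nearby copies can replace them. Splitting at large gaps is a standard device for sparse polynomials, used also in [4]. The dimension count in the next lemma is analogous to Bol's bound on the rank of a planar web [11].

We use three facts from real algebraic geometry [12].

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of $t$ is analytic for large $t$, and is either eventually zero or asymptotic to a nonzero multiple of a power of $t$.
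- First-order sentences over $\mathbb R$ with algebraic coefficients are decidable.

In the next two lemmas, $S\ge2$ is an integer and $\beta=S(S-1)/2$.

**Lemma 4.** *Let $Z$ be a nilpotent complex matrix, and let $U_0,\dots,U_p$ be subspaces with $\sum_i\dim U_i\le S$. There is a $\Gamma$ with the following property. If $u_i\in U_i$ and $y_i\in\mathbb R$ satisfy*

$$\sum_i\exp(y_iZ)u_i=0,\qquad|y_i-y_j|>\Gamma\quad(i\ne j),\tag{4}$$

*then the $Z$-invariant subspace generated by the $u_i$ has dimension at most $\beta$. For algebraic data, such a $\Gamma$ is computable.*

*Proof.* Since $Z$ is nilpotent, the statement for a given $\Gamma$ is first-order. Once existence is known, we can compute $\Gamma$ by trying $1,2,\dots$.

Suppose no $\Gamma$ works. Select semialgebraically a counterexample $(y_i(t),u_i(t))_i$ for $\Gamma=t$, and restrict to a half-line on which it is analytic. Write

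$$u_i(t)=\sum_l\varphi_{il}(t)u_{il},$$

where, for each $i$, the $\varphi_{il}$ are linearly independent semialgebraic functions. Their total number $S'$ satisfies $1\le S'\le S$.

Put $f_{il}(z,t)=\varphi_{il}(t)\exp(zy_i(t))$. The functions $f_{il}(1,\cdot)$ are linearly independent. Indeed, the order of the $y_i(t)$ is constant and their gaps exceed $t$. In a nontrivial combination, the largest $y_i$ that occurs therefore dominates as $t\to\infty$. Since the functions are analytic, their Wronskian is nonzero at some $t_1$.

For $0\le r<S'$, write

$$\partial_t^rf_{il}(z,t_1)=\Omega_{r,il}(z)\exp(zy_i(t_1)).$$

Row $r$ of the square matrix $\Omega$ is polynomial in $z$ of degree at most $r$, and $\det\Omega(1)\neq0$. Thus $\det\Omega$ is a nonzero polynomial of degree at most $\beta$.

Differentiating (4) $r$ times at $t_1$ gives

$$\sum_{i,l}\Omega_{r,il}(Z)\tilde u_{il}=0,\qquad\tilde u_{il}=\exp(y_i(t_1)Z)u_{il}.$$

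The invariant subspace generated by the $\tilde u_{il}$ is therefore a quotient of $\mathbb C^{1\times S'}[z]/\mathbb C^{1\times S'}[z]\Omega$. Its dimension is at most $\deg\det\Omega\le\beta$. It contains every $u_{il}$, because $\exp(-yZ)$ is a polynomial in $Z$. Hence it contains every $u_i(t)$, a contradiction. ∎

**Lemma 5.** *Let $A\in\mathbb Q^{\nu\times\nu}$ be invertible, with at most $d$ distinct eigenvalues of any one modulus. Let $U_0,\dots,U_p\subseteq\mathbb R^\nu$ be rational subspaces with $\sum_i\dim U_i\le S$. One can compute a $\Gamma\geq1$ with the following property. If $u_i\in U_i$ and $y_i\in\mathbb Z$ satisfy*

$$\sum_iA^{y_i}u_i=0,\qquad|y_i-y_j|>\Gamma\quad(i\ne j),$$

*then the $A$-invariant subspace generated by the $u_i$ has dimension at most $d\beta^2$. If $A$ has only one eigenvalue, the dimension is at most $\beta$.*

*Proof.* Complexify all spaces. Let $\Pi_\theta$ be the spectral projection for the eigenvalue $\theta$, and write $A=\theta\exp(Z_\theta)$ on its range, with $Z_\theta$ nilpotent. Then

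$$\sum_i\exp(y_iZ_\theta)\,\theta^{y_i}\Pi_\theta u_i=0.\tag{5}$$

Apply Lemma 4 to the spaces $\Pi_\theta U_i$. For large $\Gamma$, each $\theta$ contributes at most $\beta$ to the dimension. Call $\theta$ *active* if some $\Pi_\theta u_i\ne0$. It remains to show that the active eigenvalues have at most $\beta$ distinct moduli. Below, $C$ denotes computable constants depending only on $A$ and the $U_i$.

Fix $i$, and list the eigenvalues by increasing $\|\Pi_\theta u_i\|$. Mark $\theta$ if $\Pi_\theta$ is nonzero on the common kernel in $U_i$ of the projections marked before it. At most $\dim U_i$ eigenvalues are marked. On $U_i$, an unmarked projection is a linear function of those marked before it. Hence each nonzero $\|\Pi_\theta u_i\|$ lies in $[\kappa,C\kappa]$, where $\kappa>0$ is the value at the last eigenvalue marked up to that point. Call $(i,\kappa)$ a *scale*. Over all $i$, there are at most $S$ scales.

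Let $\theta$ be active, and choose $i$ to maximise $|\theta|^{y_i}\|\Pi_\theta u_i\|$. Multiplying (5) by $\exp(-y_iZ_\theta)$ shows that some $j\ne i$ satisfies

$$|\theta|^{y_j}\|\Pi_\theta u_j\|\le|\theta|^{y_i}\|\Pi_\theta u_i\|\le C|y_i-y_j|^\nu|\theta|^{y_j}\|\Pi_\theta u_j\|.$$

For the corresponding scales $(i,\kappa)$ and $(j,\kappa')$, we obtain

$$\big|(y_i-y_j)\log|\theta|+\log(\kappa/\kappa')\big|\le\nu\log|y_i-y_j|+C.$$

If $\theta'$ yields the same unordered pair of scales, subtraction gives

$$|y_i-y_j|\cdot\big|\log|\theta/\theta'|\big|\le2\nu\log|y_i-y_j|+2C.$$

Once $\Gamma$ exceeds a computable bound, this forces $|\theta|=|\theta'|$. There are at most $\beta$ pairs of scales, which proves the claim. ∎

Call two nonzero uncontrollable modes *equivalent* if their ratio is a root of unity. Let $d$ be the largest number of equivalence classes with the same modulus, with $d=1$ if there are no classes. Thus $d=1$ if all uncontrollable modes are real, and $d\le2$ if only complex conjugates share a modulus.

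**Algorithm 1:** *Construction of a DBO with few taps*

Input: a rational system $\mathfrak B$. Output: a window $k$ and a DBO.

1. Compute $\mathcal T$ and an integer $\mu\ge1$ such that equivalent modes have equal $\mu$th powers. Put $A=\sigma^\mu|_{\mathcal T}$.
2. For each $s=1,\dots,\bar s$, put $r_0=\mu$ and do the following for $l=0,\dots,s$.
   - List all tuples of nonempty sets $X_0,\dots,X_p\subseteq\{\sigma^ev_j:|e|\le r_l,\ 0\le j\le q_1\}$ with $\sum_i|X_i|\le s+1$.
   - Compute an integer $\Gamma_l\ge2r_l+n$ that is valid in Lemma 5 for every listed tuple, with $S=s+1$ and $U_i=\mathcal T\cap\operatorname{span}X_i$.
   - Put $r_{l+1}=r_l+\mu\Gamma_l$.

   Then put $k_s=2r_s+\mu n$.
3. Return $k=\max\{2n,k_1,\dots,k_{\bar s}\}$ and a DBO attaining $\tau_k$.

**Theorem 6.** *For every rational $\mathfrak B$, Algorithm 1 returns a DBO with at most $d\tau^5$ taps. If all nonzero uncontrollable modes are equivalent, it has at most $\tau^3$ taps.*

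*Proof.* We may assume $s:=\tau\ge1$, and $s\le\bar s$ by (2). Consider the $s+1$ terms of (1) for a sparsest DBO. A *clustering of radius $r$* is a partition of these terms into groups $J_0,\dots,J_p$, with centres $\mu y_i\in\mu\mathbb Z$, such that each exponent is within $r$ of its centre. We require that $J_0$ contains $-v_0$ and that $y_0=0$.

Singletons give a clustering of radius $r_0$. If a clustering of radius $r_l$ has $|y_i-y_j|\le\Gamma_l$ for some $i\neq j$, merge those groups. Keep one of their centres, choosing $0$ if $J_0$ is involved. The result has radius $r_{l+1}$. After $l\le s$ merges, we reach a clustering of radius $r_l$ in which all $|y_i-y_j|>\Gamma_l$.

Let $u_i$ be $\sigma^{-\mu y_i}$ times the sum of $J_i$. Exponents in different groups differ by more than $\mu\Gamma_l-2r_l\ge n$. By Lemma 2, each $u_i$ lies in $\mathcal T$, and (1) reads

$$u_0+\sum_{i\ge1}A^{y_i}u_i=0.$$

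The eigenvalues of $A$ correspond to the equivalence classes of modes, and $\beta=s(s+1)/2\le s^2$. By Lemma 5, the invariant subspace generated by $u_1,\dots,u_p$ has dimension at most $N$, where $N=ds^4$ in general and $N=s^2$ if there is at most one class.

This subspace contains $u_0$. By Cayley–Hamilton, it is spanned by the vectors $A^ju_i$ with $i\geq1$ and $0\le j<n$. Hence $u_0$ is a combination of at most $N$ of them. Expanding this relation gives an identity of the form (1), with exponents in $[-r_l,r_l+\mu n]$. Its number of taps is at most

$$(|J_0|-1)+N(s+1-|J_0|)\le Ns.$$

Therefore $\tau_k\le Ns$. ∎

## V. A polynomial loss is unavoidable

We now show that the exponent in Theorem 6 cannot be lowered to $1$. As in [5], integer unknowns are stored as exponents and tested modulo powers of $\sigma-1$. An observer with spare taps could pass such tests by superposing several false solutions. We prevent this with a redundant encoding, which we decode by the interpolation method of Sudan [13] and the following rigidity property of the heat equation. Subscripts $a$ and $b$ denote derivatives.

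**Lemma 7.** *Let $c$ and $\lambda$ be holomorphic functions of $(a,b)$ on a bidisc. Assume that $c$ is nowhere zero and is a quotient of polynomials in $(a,b,\lambda)$ with nowhere vanishing denominator. If*

$$(z\partial_b-\partial_a^2)\big(c\exp(z\lambda)\big)=0\quad\text{for all }z,$$

*then $\lambda_b=\lambda_a^2$ and $\lambda_{aa}=\lambda_{bb}=0$.*

*Proof.* Put $x=\lambda_a$. Comparing powers of $z$ gives

$$c_{aa}=0,\qquad cc_b=(c^2x)_a,\qquad\lambda_b=x^2.$$

Hence $x_b=2xx_a$ and $c=c_0(b)+c_1(b)a$. Since $\lambda_{bb}=4x^2x_a$, it suffices to show $x_a=0$. Suppose not, and shrink the bidisc so that $x_a$ is nowhere zero and $c_1$ is either identically or nowhere zero.

If $c_1=0$, then $x_a=c_0'/c_0$. Otherwise, put $\xi=a+c_0/c_1$. Integrating $cc_b=(c^2x)_a$ gives

$$x=\frac{c_1'}{3c_1}\,\xi+\psi(b)+\frac{\chi(b)}{\xi^2}.$$

For fixed $b$, the equation $x_b=2xx_a$ is an identity of rational functions of $a$. At $\xi=0$, its left side has a pole of order at most three, while its right side has one of order five unless $\chi(b)=0$. Thus $x_a=c_1'/(3c_1)$.

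In both cases $x=f(b)a+g(b)$ with $f\ne0$, where $f'=2f^2$ and $g'=2fg$. Consequently, for some constants $a_0$ and $b_0$,

$$f=-\frac1{2(b-b_0)},\qquad\lambda=\text{const}-\frac{(a-a_0)^2}{4(b-b_0)}.$$

So $\lambda$ is rational, and hence so are $c$, $c_0$ and $c_1$. But either $c_0'/c_0$ has residue $-1/2$ at $b_0$, or $c_1'/c_1$ has residue $-3/2$. This is impossible, because logarithmic derivatives of rational functions have integer residues. ∎

Fix a recursively enumerable, nonrecursive set $\mathcal E\subseteq\mathbb N$. By Sun's theorem [14, Theorem 1.1(i) and (1.1)], there is an integer polynomial $F_0$ such that $j\in\mathcal E$ exactly when $F_0(j,x)=0$ for some $x\in\mathbb Z^{11}$. For a given $j$, put

$$F(x)=(2x_1-1)F_0(j,x).$$

This polynomial has the same integer zeros, and it always has the rational zero $x^*=(1/2,0,\dots,0)$. Let $\delta\ge2$ bound its degree, independently of $j$.

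**Proposition 8.** *Given $j\in\mathbb N$ and $h\ge1$, put $D=(\delta+1)h$. One can compute a rational autonomous system of order at most $(2D)^{23}$, all of whose modes equal $1$, such that*

$$\tau\le(2D)^{22}\ \text{ if }j\in\mathcal E,\qquad\tau\ge h^{23}/23!\ \text{ if }j\notin\mathcal E.$$

*Proof.* *Construction.* Write $\alpha=(a_1,\dots,a_{11},b_1,\dots,b_{11})$. There is one measured variable for each point of the grid $\mathcal G=\{1,\dots,2D\}^{22}$. Let $\mathcal S$ be the space of all

$$H(z,\alpha)=\sum_{r<D}\eta_r(\alpha)\frac{z^r}{r!},\qquad\eta_r\in\mathbb R[\alpha],\quad\deg\eta_r\le r,$$

that are annihilated modulo $z^D$ by the operators

$$z\partial_{b_i}-\partial_{a_i}^2\quad(1\le i\le11),\qquad z^\delta F(z^{-1}\partial_{a_1},\dots,z^{-1}\partial_{a_{11}}).\tag{6}$$

These operators are polynomial in $z$. The space $\mathcal S$ has a computable rational basis and is closed under multiplication by $z$ modulo $z^D$. For each real zero $x$ of $F$, it contains the truncation $H_x$ of $\exp(z\ell_x(\alpha))$, where

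$$\ell_x(\alpha)=\sum_i(a_ix_i+b_ix_i^2).$$

Say that a row $W=(W_\alpha)_{\alpha\in\mathcal G}$ over $\mathbb L$ *represents* $H$ if $W_\alpha(\exp z)\equiv H(z,\alpha)\pmod{z^D}$ on $\mathcal G$. Equivalently,

$$\sum_eW_{\alpha,e}\,e^r=\eta_r(\alpha)\qquad(\alpha\in\mathcal G,\ r<D).\tag{7}$$

By the Vandermonde determinant, every $H$ has a unique polynomial representative of degree less than $D$.

The rows representing elements of $\mathcal S$ with $\eta_0=0$ form an $\mathbb L$-module $\mathcal N$. Its polynomial rows are generated by the rows of $(\sigma-1)^DI$ and the representatives of a rational basis. We can therefore compute a square rational matrix $L(\sigma)$ whose rows generate them. Its determinant divides $(\sigma-1)^{D|\mathcal G|}$.

Let $P$ be the representative of $H_{x^*}$ of degree less than $D$, and define the system by

$$L(\sigma)w_1=0,\qquad w_2=P(\sigma)w_1.$$

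It has the stated order and modes. Its DBOs form the coset $P+\mathcal N$. They are thus exactly the rows representing some $H\in\mathcal S$ with $\eta_0=1$.

If $j\in\mathcal E$, take an integer zero $x$ of $F$. Then $W_\alpha=\sigma^{\ell_x(\alpha)}$ defines a DBO with $|\mathcal G|$ taps. Conversely, let $W$ be any DBO with fewer than $h^{23}/23!$ taps. We extract an integer zero of $F$ in three steps.

*Step 1: a short exponential sum.* There are more monomials of degree at most $h$ in $23$ variables than there are taps. So some nonzero real polynomial $Q(\alpha,y)$ of degree at most $h$ vanishes at every tap $(\alpha,e)$. We may take $Q$ squarefree. Put $\rho=\deg_yQ$.

For a polynomial $f$ of degree less than $D$ in $y$, let $Ef$ be the result of replacing each $y^r$ by $\eta_r(\alpha)$. The map $E$ does not increase total degree, and (7) gives

$$(Ef)(\alpha)=\sum_eW_{\alpha,e}f(\alpha,e)\qquad(\alpha\in\mathcal G).\tag{8}$$

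For $0\le l<D-\rho$, the polynomial $E(y^lQ)$ has degree less than $2D$ and vanishes on $\mathcal G$. It is therefore zero. Since $\eta_0=1$, this forces $\rho\ge1$.

Choose a polydisc in $\mathbb C^{22}$ on which $Q(\alpha,\cdot)$ has $\rho$ distinct holomorphic roots $\lambda_1,\dots,\lambda_\rho$. The identities $E(y^lQ)=0$ are a linear recurrence for the $\eta_r$, so

$$\eta_r=\sum_{\iota=1}^\rho c_\iota\lambda_\iota^r\quad(r<D),\qquad c_\iota=\frac{E\big(Q/(y-\lambda_\iota)\big)}{(\partial_yQ)(\alpha,\lambda_\iota)}.\tag{9}$$

Both numerator and denominator are polynomials in $(\alpha,\lambda_\iota)$. As $\eta_0=1$, we may renumber and shrink the polydisc so that $c:=c_1$ is nowhere zero. Put $\lambda=\lambda_1$.

*Step 2: the root is affine.* By (9), $H\equiv\sum_\iota c_\iota\exp(z\lambda_\iota)\pmod{z^D}$. Applying any operator in (6) gives

$$\sum_\iota\pi_\iota(z,\alpha)\exp(z\lambda_\iota)\equiv0\pmod{z^D},$$

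where each $\pi_\iota$ is a polynomial in $z$ of degree at most $\delta$. For fixed $\alpha$, the left side solves a constant-coefficient differential equation in $z$ of order $(\delta+1)\rho\le D$, with zero initial data. It is therefore zero, and so is each $\pi_\iota$.

Thus every operator in (6) annihilates $c\exp(z\lambda)$ exactly. By Lemma 7, $\lambda$ is affine in each variable separately, so it is a multi-affine polynomial. The polynomial $x_i:=\partial_{a_i}\lambda$ has the multi-affine square $\partial_{b_i}\lambda$, and is therefore constant. Hence

$$\lambda=\text{const}+\ell_x(\alpha),\qquad x\in\mathbb C^{11}.$$

For the last operator in (6), the coefficient of $z^\delta$ in $\pi_1$ is $cF(x)$. So $F(x)=0$.

*Step 3: the zero is integral.* Since $\lambda$ is a polynomial, $Q=(y-\lambda)Q_1$ in $\mathbb C[\alpha,y]$. By (9), $EQ_1$ is a nonzero polynomial, and its degree is less than $h$. By the Schwartz–Zippel lemma, it vanishes on at most a fraction $h/(2D)<1/2$ of $\mathcal G$.

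At every other grid point $\alpha$, (8) provides a tap $(\alpha,e)$ with $Q_1(\alpha,e)\ne0$. Since $Q(\alpha,e)=0$, we get $\lambda(\alpha)=e\in\mathbb Z$. Thus $\lambda$ is an integer on more than half of the grid.

For each $i$, partition $\mathcal G$ into pairs of neighbours in direction $a_i$. On some pair both values of $\lambda$ are integers, and their difference is $x_i$. Hence $x\in\mathbb Z^{11}$ and $j\in\mathcal E$. ∎

**Theorem 9.** *Fix $C>0$, $1\le\gamma<23/22$ and $0\le\varepsilon<1/23$. Consider rational autonomous systems with all modes equal to $1$ and any number of measured variables. On this class, no algorithm always returns a DBO with at most*

$$C\max\{\tau^\gamma,\ n^\varepsilon\tau\}$$

*taps. Nor does any algorithm always return a window containing such a DBO.*

*Proof.* Fix $h$ so large that $C(2D)^{22\gamma}$ and $C(2D)^{22+23\varepsilon}$ are both less than $h^{23}/23!$. On the systems of Proposition 8, the returned DBO would have fewer than $h^{23}/23!$ taps exactly when $j\in\mathcal E$. This would decide $\mathcal E$. A window would do the same, because $\tau_k$ is computable. ∎

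**Remark 10.** Replacing $w(t)$ by $2^{-t}w(t)$ preserves taps and windows. Theorem 9 therefore also holds for stable systems whose modes all equal $1/2$.

## VI. Example

Long windows already occur in small models. Three sensors with unknown biases track a uniformly accelerating body:

$$y_i(t)=b_i+vt+at^2,\qquad i=1,2,3.$$

Here $b_1,b_2,b_3,v,a$ are arbitrary, so $n=5$. Take $w_1=(y_1,y_2,y_3)$ and

$$w_2=(74\sigma-37\sigma^2)y_1+37y_2-y_3.$$

This formula is itself a DBO, with four taps and window $2$.

Matching the biases forces $W(1)=(37,37,-1)$, so at least three taps are needed. A DBO with three taps has the form $(37\sigma^{e_1},37\sigma^{e_2},-\sigma^{e_3})$. Matching $v$ and $a$ gives

$$e_3=37(e_1+e_2),\qquad(e_1-e_2)^2-73(e_1+e_2)^2=-4.$$

Reduction modulo $8$ shows that $e_1-e_2=2X$ and $e_1+e_2=2Y$ for integers $X,Y$. Then $X^2-73Y^2=-1$, and the window is $|X|+73|Y|$. The least positive solution of this Pell equation is $(1068,125)$, which gives

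$$\widehat w_2(t)=37y_1(t+1193)+37y_2(t-943)-y_3(t+9250),\qquad t\geq943.$$

Thus $\tau_k=4$ for $2\le k<10193$, and $\tau_k=3$ from $k=10193$ onwards, although $2n=10$.

## VII. Conclusion

Data of depth $2n$ determine every DBO of a system, but the DBOs with few taps may need much longer windows. For controllable systems with at least four inputs, the worst-case window is $\Theta(mn^2)$. For rational systems whose uncontrollable modes are roots of unity, the infimum of the exponents $\gamma$ for which an algorithm guarantees $O(\tau^\gamma)$ taps lies between $23/22$ and $3$. We have not determined this exponent, nor whether the factor $d$ in Theorem 6 is necessary. All results concern exact data and allow noncausal observers, and we make no claim that Algorithm 1 is efficient.
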